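# Memory Accelerates the Replicator Dynamic to $T^{-4/3}$ and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Harper and Safyan showed that momentum $\beta$ speeds up the replicator dynamic by a factor $1/(1-\beta)$ in the limit of small learning rates. We determine how much speed any memory of this kind can supply. The population may move by an arbitrary linear combination of its past replicator steps on a smooth concave landscape, starting at KL divergence at most $R$ from the optimum. For $1\le R\le T$, the best worst-case fitness gap after $T$ generations is $\Theta((R/T)^{4/3})$, independently of the number of types. The lower bound holds on a symmetric linear landscape, even when the weights are chosen with full knowledge of it. An explicit dynamic with two memory vectors attains the bound. Momentum therefore cannot reach Nesterov's rate $R/T^2$, which mirror methods achieve on the same landscapes. Memories with nonnegative weights, including Polyak momentum, do not improve on the memoryless rate $R/T$.

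## 1 Introduction

The replicator equation models natural selection [1]. When fitness derives from a potential, it is gradient ascent in the Fisher–Shahshahani geometry [2]. Harper and Safyan [3] used this connection to add the momentum of Polyak [4] and Nesterov [5] to evolutionary dynamics, reading it as a memory passed between generations. For small learning rates they found that the time to converge shrinks by a factor of about $1-\beta$.

This factor can be made as small as we like, so it is natural to ask where the improvement ends. In Euclidean space momentum turns the rate $1/T$ into $1/T^2$, and the condition number $\kappa$ into $\sqrt\kappa$. We show that the answer for populations is different. A memory treats all types alike, so whatever amplifies a slightly advantageous mutant also acts on strongly inferior types, whose frequencies must stay between 0 and 1. The best compromise gives $T^{-4/3}$ and $\kappa^{3/4}$.

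Acceleration on the simplex has been approached in several other ways. Nesterov's entropic method [6] attains $R/T^2$ by accumulating fitnesses and exponentiating them, and Krichene, Bayen and Bartlett [7] give a replicator version. Covariant inertial flows appear in [8] and [9], and Laraki and Mertikopoulos [8] show that such a flow can leave the simplex in finite time. None of these is a linear memory of replicator steps.

Among negative results, Goujaud, Taylor and Dieuleveut [10] show that the Euclidean heavy ball fails to accelerate on non-quadratic functions. Dragomir et al. [11] and Aguirre and Ostrovskii [12] prove $\Omega(1/T)$ oracle bounds under relative smoothness, the latter for entropy on the simplex. Those bounds need a larger class of functions than ours. On our class, [6] rules out any oracle lower bound above order $R/T^2$. The obstruction we find comes from the form of the dynamic, and to our knowledge it has not been observed before.

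We contribute (1) a proof that nonnegative memory gains at most a constant factor in the worst case, (2) a lower bound of order $(R/T)^{4/3}$ for every linear memory, and (3) a dynamic that matches this bound without logarithmic loss.

## 2 Preliminaries

### 2.1 Landscapes and the Replicator Field

Let $H=\{x\in\mathbb R^n:\sum_i x_i=1\}$, let $\Delta\subset H$ be the probability simplex, and write $\operatorname{osc}v=\max_i v_i-\min_i v_i$. A landscape $f=\nabla U$ is *admissible* if $U$ is concave on $H$ and

$$\operatorname{osc}f(x)\le 1\quad(x\in\Delta),\qquad \operatorname{osc}\big(f(x)-f(y)\big)\le\|x-y\|_1\quad(x,y\in H).\tag{1}$$

After rescaling, this includes every symmetric linear landscape $f(x)=Ax$ with concave mean fitness. In that case $U$ is half the mean fitness. The excess fitness and the replicator field are

$$g_i(x)=f_i(x)-x\cdot f(x),\qquad F_i(x)=x_i\,g_i(x).$$

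### 2.2 Load, Divergence and Evolutionarily Stable States

Fix a maximizer $\hat x$ of $U$ on $\Delta$. We measure progress by the *load* and the divergence,

$$\ell(x)=U(\hat x)-U(x),\qquad D(x)=\mathrm{KL}(\hat x\|x).$$

Concavity gives $\hat x\cdot g(x)\ge\ell(x)$. A unique maximizer is therefore a global evolutionarily stable state (ESS). Initial states $x_0$ always have full support.

Our benchmark is Nesterov's method [6] with prox-function $\mathrm{KL}(\cdot\|x_0)$. On every admissible landscape it reaches load $O(D(x_0)/T^2)$ after $T$ evaluations of $f$.

## 3 Evolutionary Dynamics with Memory

A *trajectory with memory* is a sequence in $H$ satisfying

$$x_{t+1}=x_t+\sum_{j\le t}\gamma_{t,j}F(x_j)\tag{2}$$

for some real weights $\gamma_{t,j}$. The weights may depend on the history, the horizon and the landscape itself.

Polyak momentum with learning rate $\alpha$ is the case $\gamma_{t,j}=\alpha\beta^{t-j}$. The look-ahead points of Nesterov momentum also satisfy (2), as do restarts, line searches, explicit Runge–Kutta stages and Anderson acceleration. Dividing $F$ by the mean fitness, as in [3], only rescales the weights.

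### 3.1 Nonnegative Memory

We call the memory *nonnegative* if every $\gamma_{t,j}\ge0$ and the trajectory stays in $\Delta$. Past selection is then only ever reinforced.

**Theorem 1.** *Let $1\le R\le T$. There is an admissible constant landscape on $T+3$ types, and a state with $D(x_0)=R$, such that every trajectory with nonnegative memory satisfies*

$$\ell(x_t)\ge\frac{R}{40T},\qquad D(x_t)\ge \frac R2\qquad(t\le T).$$

*On every admissible landscape, the memoryless dynamic $x_{t+1}=x_t+F(x_t)/32$ satisfies $\ell(x_T)\le 64D(x_0)/T$.*

All proofs are in the supplement. This one shows that staying in the simplex forces $\sum_j\gamma_{t,j}\le5$ for $t<T$. For Polyak momentum the constraint reads $\alpha(1+\beta+\dots+\beta^t)\le5$. In the worst case, then, the factor $1/(1-\beta)$ of [3] can only recover the speed that was given up by choosing $\alpha$ small.

## 4 Limits on the Rate of Convergence

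Weights of both signs can do more. To see how much, consider a resident type, a mutant with baseline fitness $b_*=\delta>0$, and inferior types with baseline fitnesses spread over $[-1/2,0]$. The non-residents, of total frequency $y$, compete for a common resource:

$$U(x)=\sum_{i\text{ non-resident}}b_ix_i-\frac{y^2}{4}.\tag{3}$$

On $H$ this equals $\frac12x\cdot Ax$ with $A_{ij}=b_i+b_j-c_ic_j/2$, where $c$ indicates the non-residents and the resident has $b=0$.

At the ESS the mutant has frequency $2\delta$, and without it the load is at least $\delta^2$. Because its final share is small, it can start as rare as $e^{-\Theta(R/\delta)}$ while $D(x_0)\le R$.

Any memory multiplies the non-resident frequencies by a polynomial in $b_i$ of degree at most $T$. That polynomial is bounded on the inferior types, so it amplifies the mutant by at most about $e^{O(T\sqrt\delta)}$. This is the Chebyshev extremal property familiar from Euclidean lower bounds [13]. Invasion thus takes on the order of $R\delta^{-3/2}$ generations.

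**Theorem 2.** *Let $1\le R\le T$. There is an admissible symmetric linear landscape on $T+3$ types with a global ESS, and a state with $D(x_0)\le R$, with the following property. For every trajectory with memory and every $t\le T$ such that $x_t\in\Delta$,*

$$\ell(x_t)\ge 2^{-11}\Big(\frac RT\Big)^{4/3},\qquad D(x_t)\ge\frac R4 .$$

The earlier points of the trajectory are allowed to leave the simplex.

## 5 A Slowly Updated Reservoir Attains the Limit

Fix a small absolute constant $\theta>0$ and a bound $R\ge\max\{1,D(x_0)\}$. Put $\alpha=\theta^5$ and $\sigma_t=\theta(1+\theta^5t/R)^{-1/3}$. Starting from $w_0=a_0=x_0$, iterate

$$\begin{aligned}
w_{t+1}&=x_t+\alpha F(x_t)+\sigma_t^2(a_t-x_t),\\
x_{t+1}&=w_{t+1}+(1-2\sigma_{t+1})(w_{t+1}-w_t),\\
a_{t+1}&=a_t+\theta\sigma_t(w_t-a_t).
\end{aligned}\tag{4}$$

This is Nesterov momentum together with weak immigration from a reservoir $a_t$ of earlier populations, much like a seed bank. By induction it has the form (2), with weights that depend only on $\theta$ and $R$.

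The heuristic behind (4) is as follows. Selection and immigration balance at $x_i=a_i/(1-\alpha g_i/\sigma^2)$, which is positive however unfit type $i$ is. This is an implicit multiplicative step of the kind studied by Eggermont [14]. Momentum reaches the balance in about $1/\sigma$ generations, as in the inner loop of an inexact proximal method [15]. The reservoir then follows the replicator equation at a speed of order $1/\sigma$, so $\ell\approx R\sigma/T$. The balance exists only while $\alpha g_i<\sigma^2$, and $g_i$ can be of order $\sqrt\ell$. Taking $\sigma\approx\ell^{1/4}$ gives the exponent of Theorem 2.

**Theorem 3.** *There are absolute constants $\theta,C_0>0$ such that, on every admissible landscape and for every $R\ge\max\{1,D(x_0)\}$, the dynamic (4) stays in the interior of $\Delta$ and satisfies*

$$\ell(x_T)\le C_0\Big(\frac RT\Big)^{4/3}\qquad\text{for all }T\ge1 .$$

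### 5.1 Time to Converge

Convergence time in [3] is measured by the divergence. Define the *condition number* of a landscape as the least $\kappa$ such that $\min\{D(x),1\}\le\kappa\,\ell(x)$ on $\Delta$. This is the analog of quadratic growth, with $D$ in place of squared distance.

**Theorem 4.** *Consider admissible landscapes with condition number at most $\kappa$, and initial states with $D(x_0)\le1$. As $\kappa\to\infty$, the worst-case number of generations needed to reach a population with $D<1/4$ is*

1. *$\Theta(\kappa)$ for the best nonnegative memory, as for no memory;*
2. *$\Theta(\kappa^{3/4})$ for the best memory with arbitrary weights.*

The benchmark method of Section 2.2 needs only $O(\sqrt\kappa)$ evaluations.

## 6 Discussion

Three rates occur on the same class of landscapes. Reinforcing past changes in frequency gives $T^{-1}$. Combining them with arbitrary signs gives $T^{-4/3}$. Remembering fitnesses and applying them multiplicatively gives $T^{-2}$. In Euclidean optimization, staying in the span of past gradients costs nothing in the worst case. In the Fisher geometry it costs a power of $T$, already for quadratic potentials.

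We have not optimized the constants, and those of Theorem 3 are far from practical. The lower bounds do not cover nonlinear operations such as clipping negative frequencies. The example in Theorem 2 uses an exponentially rare mutant, which a bound on the divergence permits. We do not know the optimal exponent when every initial frequency is at least an inverse polynomial in $T$.

## 7 Supplemental Material

### 7.1 Elementary Facts

**Polynomial structure.** Suppose that $f_i(x)-b_i$ is the same function of $x$ for all $i$ in a set $I$. Then every trajectory with memory satisfies

$$x_{t,i}=x_{0,i}\,\phi_t(b_i)\quad(i\in I)\tag{5}$$

for a polynomial $\phi_t$ of degree at most $t$. Indeed, $F_i(x_j)$ is $x_{j,i}$ times $b_i$ minus a scalar independent of $i\in I$, so (2) raises the degree by at most one.

**Inequalities.** Write $\langle h,k\rangle_x=\sum_ih_ik_i/x_i$, with norm $\|\cdot\|_x$. For interior $x$ we have $\|h\|_1\le\|h\|_x$ and $\mathrm{KL}(u\|x)\le\|u-x\|_x^2$. Let

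$$B(x,y)=U(y)+f(y)\cdot(x-y)-U(x)\ge0 .$$

Then

$$\operatorname{osc}\big(f(x)-f(y)\big)^2\le4B(x,y)\le\|x-y\|_1^2.\tag{6}$$

The right inequality follows by integrating (1), since $|v\cdot h|\le\frac12\operatorname{osc}(v)\|h\|_1$ when $\sum_i h_i=0$. For the left, let $o$ be the oscillation, and choose $h=\frac o2(e_i-e_j)$ with $(f(y)-f(x))\cdot h=-o^2/2$. Then

$$0\le B(x+h,y)=B(x,y)-o^2/2+B(x+h,x)\le B(x,y)-o^2/4.$$

For $x,y\in\Delta$ we have $\ell\le1$, $B\le1$ and

$$\|g(x)-g(y)\|_\infty\le\operatorname{osc}(f(x)-f(y))+|f(y)\cdot(x-y)|.$$

Since $f(y)\cdot(x-y)=B(x,y)+\ell(y)-\ell(x)$, it follows that

$$\|g(x)-g(y)\|_\infty\le\min\Big\{2\|x-y\|_1,\ 3\sqrt{B(x,y)}+\ell(x)+\ell(y)\Big\}.\tag{7}$$

Put $s=-g(\hat x)$. By optimality $s\in[0,1]^n$, and $s$ vanishes on the support of $\hat x$. Also $\ell(x)=s\cdot x+B(x,\hat x)$, so

$$s\cdot x\le\ell(x),\qquad\|g(x)+s\|_\infty\le4\sqrt{\ell(x)}.\tag{8}$$

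Finally, let $x,u\in\Delta$ with $u\le2x$ coordinatewise. Writing $f(x)\cdot(x-u)=s\cdot(u-x)+(g(x)+s)\cdot(x-u)$ and using (8) and (6) gives

$$f(x)\cdot(x-u)\le3\ell(x)+2\|x-u\|_1^2,\qquad\ell(u)\le4\ell(x)+3\|x-u\|_1^2.\tag{9}$$

### 7.2 Proof of Theorem 1

Let $\delta=R/(15T)$. The mutant has fitness $\delta$ and frequency $u_t$, with $u_0=e^{-R}$. There are $T+1$ inferior types with distinct fitnesses in $[-\frac12,-\frac14]$ and total initial frequency $\delta$. A resident of fitness $0$ makes up the rest. Thus $D=\log(1/u)$ and $\ell\ge\delta(1-u)$.

Suppose that up to time $t<T$ the mutant has never decreased and no inferior type has increased. At all these times the mean fitness lies in $[-\delta/2,\delta]$. The mutant's excess fitness therefore lies in $[0,3\delta/2]$, and that of each inferior type is at most $-1/5$. With $S=\sum_j\gamma_{t,j}$ we get

$$u_t\le u_{t+1}\le(1+\tfrac32\delta S)u_t,\qquad0\le x_{t+1,i}\le(1-S/5)x_{t,i}\quad(i\text{ inferior}).$$

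In particular the monotonicity persists. The polynomial $\phi_t$ in (5) is nonzero because $u_t>0$, so some inferior type has $x_{t,i}>0$. Hence $S\le5$. It follows that $u_t\le e^{-R+15\delta T/2}=e^{-R/2}$ for $t\le T$, which gives both lower bounds.

For the memoryless step $x'=x+\alpha F(x)$ with $\alpha=1/32$, use $\log(1+z)\ge z-z^2$ and (8):

$$D(x')-D(x)\le-\alpha\,\hat x\cdot g(x)+\alpha^2\sum_i\hat x_ig_i(x)^2\le-(\alpha-16\alpha^2)\ell(x)=-\ell(x)/64.$$

By (6), $U(x')-U(x)\ge(\alpha-\alpha^2/4)\|F(x)\|_x^2\ge0$. Summing gives $T\ell(x_T)\le64D(x_0)$. ∎

**Remark.** The Nesterov variant in [3] is scaled differently from the usual one. For $0\le\beta<1$, its look-ahead points satisfy

$$x_t=x_0+\sum_{j<t}c_{t-j}F(x_j),\qquad c_k=\beta^k+\alpha\frac{1-\beta^k}{1-\beta}.$$

The lower bounds apply to these points as long as they stay in $\Delta$. If $\alpha\ge1-\beta$, the memory is nonnegative. Otherwise $0\le c_k\le1$, the inferior types never exceed their initial frequencies, and $u_t\le u_0+\frac32\delta\sum_{j<t}u_j$. This gives $u_t\le u_0(1+\frac32\delta)^t\le e^{-R/2}$.

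### 7.3 Proof of Theorem 2

Put $\delta=\frac1{32}(R/T)^{2/3}$ and $L=R^{1/3}T^{2/3}\ge1$, so that $\delta L=R/32$. Use the potential (3) with inferior types

$$b_j=\tfrac14\big(\cos(j\pi/T)-1\big),\qquad j=0,\dots,T.$$

The resident has fitness $0$ and the other types have $f_i=b_i-y/2$, so (1) holds. Let $u$ denote the mutant's frequency. On $\Delta$,

$$\delta^2-U(x)=(y/2-\delta)^2+\sum_{j=0}^T(\delta-b_j)x_j.\tag{10}$$

The unique maximizer therefore has $u=y=2\delta$, and (10) is the load.

Start each inferior type at $1/(4(T+1))$ and the mutant at $2\delta e^{-8L}$. The resident then starts above $2/3$, so

$$D(x_0)\le\log\tfrac32+16\delta L\le R.$$

Apply (5) to the non-residents. If $x_t\in\Delta$, then $|\phi_t(b_j)|\le4(T+1)$ for all $j$. The Lagrange basis polynomials for the nodes $b_j$ have signs $(-1)^j$ at $\delta$, and the Chebyshev polynomial $\mathsf C_T$ satisfies $\mathsf C_T(1+4b_j)=(-1)^j$. Interpolating, and using $\operatorname{arcosh}(1+z)\le\sqrt{2z}$,

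$$\frac{|\phi_t(\delta)|}{4(T+1)}\le\mathsf C_T(1+4\delta)\le e^{T\sqrt{8\delta}}=e^{L/2}.$$

Since $4(T+1)\le8L^{3/2}\le e^{5L/2}$, we obtain $u_t\le2\delta e^{-5L}\le\delta/2$. As $U\le\delta u$ on $\Delta$,

$$\ell(x_t)\ge\delta^2/2=2^{-11}(R/T)^{4/3}.$$

Likewise

$$D(x_t)\ge10\delta L+(1-2\delta)\log(1-2\delta)\ge8\delta L=R/4.\qquad∎$$

### 7.4 Proof of Theorem 3

The constants $c,C$ and those in $O(\cdot)$ are absolute and, in particular, independent of $\theta$. We take $\theta$ small enough to meet finitely many conditions involving them. Unprimed quantities are at time $t$ and primed ones at time $t+1$. Put

$$\lambda=\sigma^2,\quad\beta=1-2\sigma,\quad\rho=\theta\sigma,\quad\eta=\theta^2/R,\quad v_t=w_t-w_{t-1},\quad v_0=0.$$

Then $x=w+\beta v$. Since $\sigma_t^{-3}=\theta^{-3}+\eta t$,

$$\sigma'\le\sigma\le\theta,\qquad\sigma'/\sigma=1+O(\eta\sigma^3),\qquad\eta\sum_{t\ge0}\sigma_t^5\le1.\tag{11}$$

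The proof is an induction. A small load keeps each frequency close to its balance value (Step 1). This makes an energy decrease (Step 2). The energy lost pays for the fluctuations of the divergence (Step 3), and the divergence in turn forces the load to keep falling (Step 4).

#### Step 1: Each frequency tracks its balance value

Fix a coordinate and suppress its index. Define

$$k=\lambda+\alpha s\in[\sigma^2,\tfrac14],\quad m=\lambda a/k,\quad\xi=w-(1+\rho)m,\quad\nu=v+\rho m,$$

and let $N^2=k\xi^2+\nu^2+\sigma\xi\nu/4$. Since $\sigma\le\sqrt k$, $N$ is a norm of $(\xi,\nu)$ comparable to $\sqrt k|\xi|+|\nu|$.

**Claim.** *There is an absolute $K$ such that the condition*

$$a>0,\qquad N\le K\theta\sigma m\tag{12}$$

*holds at time $0$, and passes from $t$ to $t+1$ whenever $\alpha\|g(x_t)+s\|_\infty\le\theta\lambda_t$.*

At time $0$ we have $|\xi|\le\theta^2m$ and $\nu=\theta^2m$, so any $K\ge2$ works. Now assume (12) with $K\theta\le1/100$. Then $w,x\in[m/2,2m]$. We use only this in the error terms below, so their constants do not depend on $K$.

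From (4), (11) and $\rho\lambda/k\le\theta\lambda/\sqrt k$,

$$v'=\beta v-k(x-m)+O(\theta\lambda m),$$

$$m'=\big(1+O(\eta\sigma^3)\big)\big((1-\rho)m+\rho\lambda w/k\big)=(1-\rho)m+O(\theta\lambda m/\sqrt k).$$

In particular $m'=(1+O(\theta\sigma))m$. Put $z=\xi+\beta\nu$, so that $x-m=z+2\sigma\rho m$. Then

$$\nu'=\beta\nu-kz+O(\theta\lambda m),$$

$$\xi'=\xi+\nu'+(1+\rho)m-(1+2\rho')m'=(1-k)z+O(\theta\lambda m/\sqrt k).$$

The error terms have norm $O(\theta\lambda m)$. Without them, $k\xi^2+\nu^2$ changes by

$$(1-k)(\beta^2\nu^2-k^2z^2)-\nu^2\le-3\sigma\nu^2,$$

and $\xi\nu$ changes by

$$-k(1-k)z^2+\beta\nu^2-\big(1-\beta(1-k)\big)z\nu\le-\tfrac12kz^2+8\nu^2.$$

Here we used $0\le1-\beta(1-k)\le\frac52\sqrt k$. So $N^2$ falls by at least $\sigma(\nu^2+kz^2/8)\ge c\sigma N^2$.

Updating $k$ and $\sigma$ changes the norm by a factor $1+O(\eta\sigma^3)$. Hence

$$N'\le(1-c_1\sigma)N+C_1\theta\lambda m$$

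with absolute $c_1,C_1$. Take $K=\max\{2,2C_1/c_1\}$. For small $\theta$ we get $N'\le(1-c_1\sigma/2)K\theta\sigma m\le K\theta\sigma'm'$, which proves the claim.

As long as (12) has held, we have coordinatewise

$$w,x=(1+O(\theta))m,\qquad v=O(\theta\sigma)m,\qquad x_t/x_{t-1}=1+O(\theta\sigma).\tag{13}$$

The vectors $w,x,a$ each sum to one, so they are interior points of $\Delta$.

#### Step 2: Energy

We compare the current state with an exponentially weighted past, in the spirit of the weighted off-by-one inequalities of [16]. Let $\pi_0$ be the point mass at $w_0$. Let $\pi'$ be the mixture of $\pi$, with weight $1-\sigma$, and the point mass at $w$, with weight $\sigma$. Write

$$y=\int u\,d\pi(u),\qquad\bar\ell=\int\ell\,d\pi,\qquad\bar B=\int B(u,x)\,d\pi(u).$$

Thus $\bar\ell=\ell(x)+f(x)\cdot(x-y)+\bar B$. We have $w'-y'=(1-\sigma)(w-y)+v'$ and $m'\ge(1-\sigma/2)m$. Induction with (13) then gives $y=(1+O(\theta))m$ as well.

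Define $d=\sigma(w-y)$, $P=\beta v+d$ and

$$Z=\tfrac12\big(\|P\|_x^2+\|d\|_x^2\big),\qquad J=\lambda\big(\mathrm{KL}(a\|w)+\mathrm{KL}(a\|y)\big),$$

$$E=\alpha\ell(w)+\alpha\bar\ell+J+Z,\qquad W=\theta J+Z+\alpha\bar B.$$

Since $\|v\|_x^2\le CZ$ and $\|x-y\|_x^2\le CZ/\lambda$, (9) gives

$$\alpha\ell(x)\le CE,\qquad E\le C\alpha\ell(x)+CW/\lambda.\tag{14}$$

**We prove by induction that (12) and $E_t\le\sigma_t^4$ hold for all $t$.** Initially $J_0=Z_0=0$ and $E_0\le2\theta^5\le\sigma_0^4$. Assume both statements for $t<T$. At those times (8) and (14) give

$$\alpha\|g(x)+s\|_\infty\le C\sqrt\alpha\,\lambda\le\theta\lambda.$$

By Step 1, (12)–(14) hold up to and including time $T$. It remains to bound $E_T$. From now on $t<T$, and all sums run over these times.

Let $G=w'-x$ and $\Psi(u)=\alpha\ell(u)+\lambda\mathrm{KL}(a\|u)$. The derivative of $\Psi$ at $x$ along $H$ is $-\langle G,\cdot\rangle_x$. On the segment from $x$ to $w'$ we have $\lambda a_i/u_i^2=k_im_i/u_i^2\le1/(2x_i)$. Together with (6), this gives

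$$\Psi(w')\le\Psi(x)-\tfrac12\|G\|_x^2.$$

Put $\tilde\Psi=\alpha\bar\ell+\lambda\mathrm{KL}(a\|y)$. By convexity,

$$\Psi(x)\le\Psi(w)+\langle G,w-x\rangle_x,\qquad\Psi(x)\le\tilde\Psi+\langle G,y-x\rangle_x-\alpha\bar B.$$

Average these with weights $1-\sigma$ and $\sigma$, and note that $(1-\sigma)w+\sigma y-x=-P$. With $Q=P+G=v'+d$ we get

$$\Psi(w')+\tfrac12\|Q\|_x^2+\sigma\alpha\bar B\le(1-\sigma)\Psi(w)+\sigma\tilde\Psi+\tfrac12\|P\|_x^2.$$

Convexity also gives $\alpha\bar\ell'+\lambda\mathrm{KL}(a\|y')\le(1-\sigma)\tilde\Psi+\sigma\Psi(w)$. Adding the two inequalities,

$$\alpha\ell(w')+\alpha\bar\ell'+J^++Z^++\sigma\alpha\bar B\le E,\tag{15}$$

where $J^+=\lambda(\mathrm{KL}(a\|w')+\mathrm{KL}(a\|y'))$ and $Z^+=\frac12(\|Q\|_x^2+\|d\|_x^2)$.

Up to coordinatewise errors $O(\eta\sigma^3)(|Q|+|d|)$, we have

$$P'=(1-\sigma)Q,\qquad d'=(1-2\sigma)d+\sigma Q.$$

The squared $x$-norms of these two expressions sum to at most

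$$\big((1-\sigma)^2+\sigma/2\big)\|Q\|_x^2+(1-2\sigma)\|d\|_x^2\le2(1-\sigma)Z^+.$$

By (13) the metric changes by a factor $1+O(\theta\sigma)$, so $Z'\le(1-\sigma+C\theta\sigma)Z^+$.

Next use the convexity of KL in its first argument, with $w'-w=Q-d$ and $w-y'=(1-\sigma)d/\sigma$:

$$J'\le(1-\rho)J^++\rho\lambda\big(\mathrm{KL}(w\|w')+\mathrm{KL}(w\|y')\big)\le(1-\rho)J^++C\rho Z^+.$$

Thus $(1+\rho)J'+(1+\sigma/2)Z'\le J^++Z^+$, and (15) becomes

$$E'+\sigma\big(\theta J'+\tfrac12Z'+\alpha\bar B\big)\le E.\tag{16}$$

Define

$$\Lambda=\sum\alpha\ell(x)/\sigma,\qquad\Gamma=\sum W/\sigma^3.$$

By (14), $\sum E/\sigma\le C(\Lambda+\Gamma)$. Multiply (16) by $\sigma'^{-4}=\sigma^{-4}+O(\eta/\sigma)$ and sum, to obtain

$$\sigma_T^{-4}E_T+\tfrac12\Gamma\le2\theta+C\eta(\Lambda+\Gamma).\tag{17}$$

#### Step 3: The divergence bounds the accumulated load

We show that

$$\theta\Lambda\le C(R+\Gamma).\tag{18}$$

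Fix $i$ in the support of $\hat x$ and suppress the index. Here $s=0$ and $m=a$. Put

$$h=\alpha g_i(x),\qquad\bar h=\alpha\int g_i\,d\pi,\qquad\varepsilon=|h-\bar h|+|\bar h'-\bar h|/\sigma.$$

By (8), $|\bar h|\le4\sqrt{\alpha E}=O(\theta\lambda)$. This also holds at time $T$, since $E_T\le E_{T-1}$.

We have $(\bar h'-\bar h)/\sigma=\alpha g_i(w)-\bar h$. So (7) and Jensen's inequality give

$$\varepsilon\le2\alpha\big(3\sqrt{\bar B}+\ell(x)+\bar\ell\big)+2\alpha\|w-x\|_1,$$

and hence $\varepsilon^2\le C(W+E^2)$. Since $E^2/\sigma^3\le\theta^2E/\sigma$,

$$\Xi:=\sum\varepsilon^2/\sigma^3\le C\Gamma+C\theta^2\Lambda.\tag{19}$$

**Logarithmic variables.** Put

$$p_t=\log\frac{w_t}{a_t},\quad q_t=p_t-p_{t-1},\quad r_t=\log\frac{w_t}{w_{t-1}},\quad\tau=\log\frac{a'}a=\log(1-\rho+\rho e^p),$$

with $p_0=q_0=r_0=0$. Let $\zeta=|q|+|q'|+\sigma|p|$. By (13), $p=O(\theta)$ and $\zeta=O(\theta\sigma)$.

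We have $r'=q'+\tau$ and $|\tau|\le2\rho|p|$. Concavity of the logarithm gives $\tau\ge\rho p$. Differentiating $\tau$ in $p$ and $\rho$ gives $\tau_t-\tau_{t-1}=O(\theta\sigma\zeta)$, where $\tau_{-1}=0$. Therefore

$$r-q=O(\theta\zeta),\qquad r'-q'=O(\theta\zeta),\qquad r'-r=q'-q+O(\theta\sigma\zeta).\tag{20}$$

Divide the identity $v'=\beta v+hx+\lambda(a-x)$ by $x$, and use

$$v'/x=r'+O(r^2+r'^2),\quad v/x=r+O(r^2),\quad a/x=e^{-p}-\beta r+O(|pr|+r^2).$$

With $\mu=\beta(1-\lambda)$, the result is

$$h=r'-\mu r+\lambda(1-e^{-p})+O(q^2+q'^2+\theta\lambda p^2).\tag{21}$$

**Summation by parts.** Let $S_p=\sum\sigma p^2$ and $S_q=\sum(q^2+q'^2)/\sigma$. Suppose sequences $\chi,X$ satisfy $X_0=0$, $\chi'/\chi=1+O(\eta\sigma^3)$ and $\chi X'=O(\zeta/\sigma)$. Then

$$\sum\chi(X'-X)=O\Big(1+\sum\eta\sigma^2\zeta\Big)=O\big(1+\theta^2(S_p+S_q)\big).\tag{22}$$

The last step uses $\eta\sigma^2\zeta\le\theta^2\zeta^2/\sigma+\eta\sigma^5$ and (11).

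**Bounding the oscillation $S_q$.** Since $1-\mu=2\sigma+O(\theta\sigma)$, equations (20) and (21) give

$$q'-\beta q+\lambda p=h+O(\theta\sigma\zeta).$$

Multiply by $2q'$ and use

$$\begin{aligned}
2q'(q'-\beta q)&\ge q'^2-q^2+2\sigma(q^2+q'^2),\\
2\lambda pq'&\ge\lambda'p'^2-\lambda p^2-\sigma q'^2,\\
hq'&=\bar h'p'-\bar hp+(h-\bar h)q'-(\bar h'-\bar h)p'.
\end{aligned}$$

The last two terms are $O(\varepsilon\zeta)$. With $M=q^2+\lambda p^2-2\bar hp$ we get

$$M'-M+\sigma(q^2+q'^2)\le C\theta\sigma\zeta^2+C\varepsilon^2/(\theta\sigma).$$

Divide by $\lambda$ and sum. Since $M'=O(\sigma\zeta)$, (22) applies. Absorbing the term $C\theta S_q$ on the left yields

$$S_q\le C(\theta S_p+\Xi/\theta+1).\tag{23}$$

**Growth of the reservoir.** Return to (21), and substitute

$$r'-\mu r=\mu(r'-r)+(1-\mu)(p'-p+\tau),$$

$$\lambda(1-e^{-p})\le\lambda p-\lambda p^2/3\le(\sigma/\theta)\tau-\lambda p^2/3.$$

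Let $\omega=(1-\mu+\sigma/\theta)^{-1}$, which lies in $[\theta/(2\sigma),\theta/\sigma]$. Then

$$\omega h\le\tau+\omega\mu(r'-r)+\omega(1-\mu)(p'-p)-\tfrac14\omega\lambda p^2+C\omega(q^2+q'^2).$$

Sum this, apply (22) to the second and third terms on the right, and then use (23):

$$\begin{aligned}
\sum\omega h&\le\log\frac{a_T}{a_0}-\frac\theta8S_p+C(1+\theta^2S_p+\theta S_q)\\
&\le\log\frac{a_T}{a_0}+C(1+\Xi).
\end{aligned}$$

Now average over $i$ with weights $\hat x_i$. The left side becomes at least $\theta\Lambda/2$, because $\hat x\cdot g(x)\ge\ell(x)$. The logarithms become $D(x_0)-D(a_T)\le R$. By (19),

$$\theta\Lambda/2\le R+C(1+\Gamma+\theta^2\Lambda),$$

which gives (18) for small $\theta$.

#### Step 4: Closing the induction

Insert (18) into (17), and recall that $\eta=\theta^2/R$ with $R\ge1$:

$$\sigma_T^{-4}E_T+\tfrac12\Gamma\le C\theta(1+\Gamma).$$

Once $C\theta\le\frac12$, this gives $E_T\le\sigma_T^4$ and completes the induction. Finally, (14) and $\sigma_T^{-3}\ge\eta T$ give

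$$\ell(x_T)\le C\sigma_T^4/\alpha\le C\theta^{-23/3}(R/T)^{4/3}.\qquad∎$$

### 7.5 Proof of Theorem 4

A load below $1/(4\kappa)$ forces $D<1/4$. The upper bounds therefore follow from Theorems 1 and 3 with $R=1$. For the lower bounds we estimate the condition numbers of the two examples, again with $R=1$.

In Section 7.2,

$$\min\{\log(1/u),1\}\le2(1-u)\le2\ell/\delta,$$

so the condition number is at most $30T$.

In Section 7.3 we claim that $\min\{D,1\}\le16\ell/\delta^2$. This is immediate if $\ell\ge\delta^2/16$. Otherwise (10) gives

$$(y-2\delta)^2\le4\ell<\delta^2/4,\qquad y-u\le\ell/\delta<\delta/16.$$

Hence $u\ge\delta$ and $y(1-y)\ge\delta$. Bounding the divergence between $(2\delta,1-2\delta)$ and $(y,1-y)$ by the $\chi^2$ distance,

$$D\le\frac{(y-2\delta)^2}{y(1-y)}+2\delta\log\frac yu\le\frac{6\ell}\delta.$$

This proves the claim, so the condition number is at most $2^{14}T^{4/3}$.

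Take $T=\lfloor\kappa/30\rfloor$ in Theorem 1 and $T=\lfloor(2^{-14}\kappa)^{3/4}\rfloor$ in Theorem 2. In each case the condition number is at most $\kappa$, and no population reached within $T$ generations has $D<1/4$. ∎
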